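# A Two-Draw Proof of the Covariance Formula for Sampling-Based GROUP BY Estimates

Claude

*Autonomous unpublished manuscript*

Estimates for the groups of a SUM query are correlated when they come from the same database sample. Xu, Jermaine, and Dobra gave their exact covariance for a join of any number of tables, each sampled independently and uniformly, with fixed size and without replacement. In this article we prove their formula by drawing two tuples from the sample. Apart from symmetry and independence, the proof needs only the fact that two draws from $n$ objects coincide with probability $1/n$. It uses no indicator variables, inclusion probabilities, or auxiliary lemmas. It is much shorter than the original proof. Compared with the classical Horvitz–Thompson derivation, it is of similar length but needs less information about the sampler.

Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; G.3 [**Mathematics of Computing**]: Probability and Statistics

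General Terms: Theory

Additional Key Words and Phrases: Approximate query processing, covariance, sampling, symmetry

## 1. INTRODUCTION

A database system can answer an aggregate query quickly by running it over small samples of its tables and scaling up the result. If the query has a GROUP BY clause, one unlucky sample can spoil the answers for many groups at once. Xu et al. [2008] showed how to report confidence bounds that account for this, starting from the covariance matrix of the groupwise estimates. The exact formula for that matrix is their Theorem A.5, which contains their only other theorem, A.4, as its two-table case. This formula is our subject.

As an illustration, suppose that a hotel asks for its revenue in each season:

```
SELECT SUM(r.RATE), b.SEASON
FROM ROOM r, BOOKING b
WHERE r.ID = b.ROOM
GROUP BY b.SEASON
```

The two tables are:

| ROOM.ID | RATE |
|---|---|
| A | 10 |
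| B | 20 |
| C | 60 |

| BOOKING.ID | ROOM | SEASON |
|---|---|---|
| 1 | C | summer |
| 2 | C | winter |
| 3 | A | summer |

Suppose that two rows are sampled from each table. Missing room C lowers both estimates together. On the other hand, bookings of different seasons compete for the two places in the second sample. The covariance must account for both effects.

The usual analysis fixes two database tuples and asks how likely the sample is to contain them. We instead fix the sample, draw two tuples from it, and ask how likely they are to agree in each table. This question can be answered without reference to the distribution of the sample, and symmetry then determines everything else.

### 1.1 Our Contributions

- We give a self-contained proof of the covariance formula, together with unbiasedness, for any number of tables sampled independently and uniformly without replacement. All fixed, positive sample sizes and all real-valued summands are allowed (Theorem 3.1).
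- We recover the unbiased covariance estimator of Xu et al. when at least two rows are sampled from each table (Corollary 3.2).
- We show that the same proof applies when the tables receive independent, permutation-invariant random weights that sum to one. This includes uniform sampling with replacement (Theorem 4.1).

Our contribution is the argument, and we claim no novelty for the formulas. Section 5 states how far the argument simplifies the earlier ones.

### 1.2 Article Organization

Section 2 defines the estimators. Section 3 works through the example and then proves the theorem. Section 4 treats other sampling schemes, Section 5 compares earlier proofs, and Section 6 concludes. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $T_u,\ S_u$ | The $u$th table and its sample, of sizes $N_u$ and $n_u$ |
| $T,\ S$ | Products of the tables and of the samples, of sizes $N$ and $n$ |
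| $M_i,\ \widetilde M_i$ | Total for group $i$ and its estimator |
| $t(w,w')$ | Pattern of disagreement between two tuples |
| $P_t,\ c_t$ | Data term and coefficient for pattern $t$ |
| $W,\ W'$ | Two draws from the sample |

## 2. BACKGROUND: ESTIMATORS AND PATTERNS

### 2.1 The Estimators

Let $T_1,\dots,T_k$ be finite sets of row identifiers. Independently for each $u$, let $S_u$ be a uniformly random subset of $T_u$ of fixed size $n_u$, where $1\le n_u\le N_u=|T_u|$. Write

$$T=T_1\times\dots\times T_k,\qquad S=S_1\times\dots\times S_k,\qquad N=|T|,\qquad n=|S|.$$

Group $i$ is described by an arbitrary function $f_i:T\to\mathbb R$. In a query, $f_i$ is the summand, set to zero on tuples that fail the WHERE clause or lie in another group. The total and its estimator [Haas and Hellerstein 1999] are

$$M_i=\sum_{w\in T}f_i(w),\qquad \widetilde M_i=\frac Nn\sum_{w\in S}f_i(w).$$

Queries over different subsets of the tables also fit this description. Dividing a summand by the sizes of the tables it does not use, and regarding it as a function on $T$, changes neither the total nor the estimator.

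### 2.2 Patterns

The *pattern* $t(w,w')\in\{0,1\}^k$ of two tuples has $t_u=0$ if $w_u=w'_u$, and $t_u=1$ otherwise. Fix two groups $i$ and $j$, possibly equal, and define

$$P_t=\sum_{\substack{w,w'\in T\\ t(w,w')=t}}f_i(w)f_j(w'),\qquad
c_t=\frac Nn\prod_{u:\,t_u=1}\gamma_u,\qquad
\gamma_u=\frac{n_u-1}{N_u-1}.$$

If $N_u=1$, no pair disagrees in table $u$, and we set $\gamma_u=0$.

Xu et al. write $\alpha_u=N_u/n_u$ and $\beta_u=1/\gamma_u$, so that $c_t=\prod_u\alpha_u/\beta_u^{t_u}$. Using $\gamma_u$ allows the case $n_u=1$ as well.

## 3. COVARIANCE ANALYSIS

### 3.1 Two Draws from Two Tables

We first illustrate the method on the hotel query. The general proof does not depend on this subsection.

Draw twice from the two sampled rooms, allowing repeats. The draws agree with probability $1/2$. By symmetry, each of the three equal pairs of rooms has probability $1/6$, and each of the six unequal ordered pairs has probability $1/12$. The same holds for bookings.

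Each estimate is $9$ times the mean contribution of a tuple drawn from the sample. The only pairs that contribute to the product of the summer and winter estimates are $((C,1),(C,2))$ and $((A,3),(C,2))$. The true totals are $70$ and $60$, so the covariance is

$$9^2\left(\frac{60\cdot60}{6\cdot12}+\frac{10\cdot60}{12\cdot12}\right)-70\cdot60=187.5 .$$

Listing the nine possible samples gives the same value.

### 3.2 Two Draws from Any Number of Tables

**THEOREM 3.1** (Xu et al. [2008], Theorems A.4 and A.5). *Suppose the tables are sampled independently and uniformly without replacement, with fixed sizes $1\le n_u\le N_u$. Then $E[\widetilde M_i]=M_i$, and*

$$\operatorname{Cov}(\widetilde M_i,\widetilde M_j)=\sum_{t\in\{0,1\}^k}(c_t-1)P_t. \tag{1}$$

PROOF. From each $S_u$ draw two rows $W_u,W'_u$ uniformly and independently, forming tuples $W$ and $W'$. Given $S$, the variables $Nf_i(W)$ and $Nf_j(W')$ are independent, with means $\widetilde M_i$ and $\widetilde M_j$. Averaging over $S$ gives

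$$E[\widetilde M_i]=N\,E[f_i(W)],\qquad E[\widetilde M_i\widetilde M_j]=N^2E[f_i(W)f_j(W')]. \tag{2}$$

Permuting the rows of $T_u$ leaves the distribution of $(W_u,W'_u)$ unchanged, and $W'_u=W_u$ with probability $1/n_u$. So $W_u$ is uniform on $T_u$, and given $W_u$, the second draw repeats it with probability $1/n_u$. The other $N_u-1$ rows share the remaining probability equally, receiving $\gamma_u/n_u$ each. Since the tables are independent,

$$\Pr[W=w]=\frac1N,\qquad \Pr[W=w,\ W'=w']=\frac{c_{t(w,w')}}{N^2}. \tag{3}$$

Thus (2) reads $E[\widetilde M_i]=M_i$ and $E[\widetilde M_i\widetilde M_j]=\sum_tc_tP_t$. Subtract $M_iM_j=\sum_tP_t$. □

### 3.3 Estimating the Covariance from the Sample

The terms $P_t$ involve the whole database. Let $V_t$ be the same sum restricted to $w,w'\in S$.

**COROLLARY 3.2** (Xu et al. [2008], Section A.3). *In the setting of Theorem 3.1, suppose that $n_u\ge2$ for every $u$. Then*

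$$\frac{N^2}{n^2}\sum_t\left(1-\frac1{c_t}\right)V_t$$

*is an unbiased estimator of $\operatorname{Cov}(\widetilde M_i,\widetilde M_j)$.*

PROOF. The assumption makes every $c_t$ positive. Given $S$, the pair $(W,W')$ is uniform on $S\times S$, so $V_t/n^2$ is the conditional mean of $f_i(W)f_j(W')\,\mathbf 1\{t(W,W')=t\}$. By (3), $E[V_t]/n^2=c_tP_t/N^2$. The expectation of the estimator is therefore the right side of (1). □

## 4. APPLICABILITY TO OTHER SAMPLING SCHEMES

The sampler entered the proof through one number per table, the probability that two draws agree. Any other symmetric scheme can be handled by changing that number.

**THEOREM 4.1.** *Let $p_1,\dots,p_k$ be independent random probability vectors on $T_1,\dots,T_k$. Suppose that the distribution of each $p_u$ is invariant under permutations of $T_u$. Define*

$$\widetilde M_i=N\sum_{w\in T}f_i(w)\prod_up_u(w_u),\qquad \frac1{\nu_u}=E\sum_{a\in T_u}p_u(a)^2 .$$

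*Then $E[\widetilde M_i]=M_i$, and (1) holds with each $n_u$ replaced by $\nu_u$, including in $n=\prod_un_u$.*

PROOF. Draw $W_u$ and $W'_u$ independently from $p_u$. They agree with probability $1/\nu_u$. The proof of Theorem 3.1 now applies, conditioning on $p_1,\dots,p_k$ in place of $S$. □

For example, suppose that $m$ rows are sampled from $T_u$ uniformly with replacement and weighted by their relative frequencies. Two draws agree if they select the same position in the sample, or different positions that hold the same row. Hence

$$\frac1{\nu_u}=\frac1m+\left(1-\frac1m\right)\frac1{N_u}.$$

Similarly, suppose that $S_u$ has a random positive size, is uniform given its size, and gives its rows equal weights. Then $1/\nu_u=E[1/|S_u|]$. Different tables may use different schemes.

## 5. RELATED WORK

The proof of Xu et al. [2008] assigns an indicator variable to every row and introduces a selector function that separates equal from unequal indices. Three propositions establish the properties of the selector, the moments of the indicators, and an identity for the terms $P_t$. These are combined for two tables, and the extension to $k$ tables is outlined. The proof of Theorem 3.1 replaces all of these steps.

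The shortest earlier route that we know is the formula of Horvitz and Thompson [1952]. One writes each estimator as a sum of weighted indicators, evaluates the probabilities that one row and that two given rows are sampled, multiplies across tables, and expands the covariance. Survey statisticians call this design *cross-classified sampling* [Skinner 2015], and Juillard et al. [2017, Section 2.1] give this derivation of the variance for two factors. In databases, Nirkhiwale et al. [2013] organize the same inclusion probabilities into an algebra that covers selections and joins. For product weights in the bootstrap, see Owen and Eckles [2012].

Our proof needs less input than this route. An inclusion probability is an average over the possible samples and is evaluated from their distribution. The agreement probability $1/n_u$ holds for every individual sample, and the distribution of the sample is used only through its symmetry and independence. For the same reason, the proof carries over unchanged to Section 4, where the estimators are no longer fixed linear combinations of inclusion indicators.

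The gain over the Horvitz–Thompson route is modest, and it is not a saving in length, since that route can also be written in a few lines. The two arguments must also reach the same numbers. Taking $f_i$ and $f_j$ to be point masses shows that Theorem 3.1 determines the joint inclusion probabilities, which are $n^2$ times the pair probabilities in (3).

Our use of symmetry is classical [Cochran 1977, Chapter 2], and Duan [2021] gives a one-table variance derivation by exchangeability. The closest earlier idea is that symmetric means of a sampled array are "inherited on the average." Hooke [1956] developed this for two-way arrays, following Tukey, and Dayhoff [1966] extended it to balanced structures. The identity for $E[V_t]$ in Corollary 3.2 is an instance of that principle.

The other ingredients are also borrowed. Expressing a product of conditional means through two conditionally independent copies is a standard device, used for example by Sobol' [2001]. The probability that two draws agree is the index of Simpson [1949], and $\nu_u$ is a version of the effective sample size associated with Kish [1965]. We have not seen the two-draw argument given for the multitable covariance formula, although it is elementary enough that it may be folklore.

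## 6. CONCLUSION

For independent, fixed-size uniform samples, the covariance of two groupwise estimates is $N^2$ times the covariance of the contributions of two tuples drawn from the sample. In table $u$ those tuples agree with probability $1/n_u$, and symmetry determines the rest of their joint distribution. These two observations prove the formula of Xu, Jermaine, and Dobra for any number of tables.
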